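# Deciding When Integrity Constraints Eliminate Recursion in Stratified U-Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

A stratified U-Datalog program can be unfolded into a finite recursion-free program when the universe is finite and fixed. We ask when integrity constraints make this possible on databases of unbounded size. We give an algorithm that takes a universal first-order sentence, over any finite relational schema, and decides whether every constant-free stratified U-Datalog program has a finite unfolding on the databases satisfying it. This property is equivalent to bounded shrub-depth. In particular, it is decidable whether a class of graphs given by finitely many forbidden induced subgraphs has bounded shrub-depth. The main step is a pumping theorem: whenever the property fails, the failure is witnessed by a finitely described pattern that satisfies the constraints. We obtain no bound on the running time.

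## 1 Introduction

Deductive update languages use one set of rules both to select data and to modify them. In U-Datalog [17], modifications are collected during query evaluation and executed afterwards, provided that they do not conflict. Bertino, Catania and Gori [2] added stratified negation and studied the *compositional semantics* of a program, obtained by unfolding its rules independently of the stored data. A finite unfolding can be computed once and used in place of the recursive program. To obtain one, they restrict the admissible databases by fixing a finite universe.

Admissible databases are more commonly described by integrity constraints, which do not limit their size. Many constraints are universal sentences, including functional dependencies, denial constraints and full tuple-generating dependencies. It is natural to ask which such constraints make every unfolding finite, and whether this can be recognized.

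For a single program, boundedness is undecidable even without constraints [6]. Classes of databases on which *all* recursion is bounded were studied by McColm [16]; see also [3, 10]. For graph classes closed under induced subgraphs, the related question for monadic second-order logic is governed by *shrub-depth* [9]. That logic collapses to first-order logic exactly when the shrub-depth is bounded [7, 15].

These results do not provide an algorithm. The obstructions of Mählmann [15] include families of long paths whose layers may be complemented against one another arbitrarily, so they need not follow a finite pattern. Algorithms for the related property of labelled well-quasi-ordering are known for classes presented by interpretations in words or trees [5, 14]. Such a presentation makes pumping available from the start, whereas a universal sentence does not.

In this paper we show that, for universal constraints of any arity, it is decidable whether all constant-free stratified programs have a finite unfolding (Theorem 3). To our knowledge, the equivalent problem of deciding bounded shrub-depth had not been solved even for graphs with finitely many forbidden induced subgraphs.

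The proof has two parts. The first characterizes the classes in question and gives a first-order certificate for a positive answer (Theorem 1). This part follows known ideas:

- decomposition over an elementary submodel, due to Baldwin and Shelah [1] (see also Lachlan [13]);
- indiscernible arrays, as used by Braunfeld and Laskowski [4];
- the path obstructions of [15, 18].

The second part is our main contribution, and produces a finite certificate for a negative answer (Theorem 2). The difficulty is that each step along a long path may be visible only through auxiliary elements. These may themselves form paths, with auxiliary elements of their own. We show that this regress must stop. One step of the argument adapts the termination principle behind the Flipper game [8, 20].

Section 2 recalls the language. Section 3 gives the characterization, Section 4 the algorithm, and Section 5 some concluding remarks. We assume familiarity with compactness, Ramsey's theorem, saturated models and coheirs.

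## 2 Stratified U-Datalog

### 2.1 Syntax

A *schema* $\sigma$ is a finite set of predicates of positive arity at most $r$, where $r\ge2$. A *database* is a finite $\sigma$-structure. A class of databases is *hereditary* if it is closed under isomorphism and induced substructures. The finite models of a universal sentence form such a class.

A rule has the form $H\leftarrow \tilde b,\tilde u,\tilde L$. Here $H$ is an intensional atom, $\tilde b$ is a list of equalities, $\tilde u$ is a list of update atoms $+p(\bar X)$ or $-p(\bar X)$ with $p\in\sigma$, and $\tilde L$ is a list of literals. Programs are finite and stratified, and contain no constants. Variables range over the universe of the database. Programs without update atoms are those of stratified Datalog.

### 2.2 Semantics

We use the ground reading of the semantics of [2]. A derivation tree is *consistent* if it does not contain both the insertion and the deletion of the same fact. Negation is evaluated stratum by stratum: $\neg A$ holds when $A$ has no consistent derivation, and it contributes no updates.

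The marking phase collects the answers and updates of all consistent derivations of a goal. The update phase executes these updates if their union is consistent, and aborts otherwise. A goal can be treated as the body of an additional rule.

**Definition 1.** A program is *bounded* on a class $\mathcal C$ if there is $n$ such that, on every database in $\mathcal C$:

1. every atom with a consistent derivation has one of height at most $n$;
2. every update occurring in a consistent derivation of an atom occurs in one of height at most $n$. □

In this case, $n$ rounds of unfolding give a recursion-free program with the same answers and updates on $\mathcal C$. Both are then first-order definable. This is what we mean by a finite unfolding.

**Example 1.** Let $emp\_man(X,Y)$ mean that $Y$ manages $X$. Require that there is no walk of three $emp\_man$ facts and that each employee has at most one manager. The databases are forests of bounded height, and Lemma 1 will show that every program is bounded. Without the second constraint, the program computing indirect managers remains bounded. Other programs do not, since the databases include arbitrarily long paths with alternating orientation. ◇

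## 3 Classes admitting finite unfoldings

Throughout, $\mathcal C$ is hereditary. A *$\mathcal C$-structure* is a possibly infinite structure whose finite substructures belong to $\mathcal C$. We also say that $\mathcal C$ *contains* it. We write $\mathrm{atp}(\bar a/A)$ for the atomic $\sigma$-type of $\bar a$ over $A$, including equalities.

A formula $\varphi(\bar x,\bar y)$ is *stable* if no $\mathcal C$-structure has infinite sequences with $\varphi(\bar a_i,\bar b_j)\Leftrightarrow i<j$. We use two standard facts [19, Chapter 1].

- Boolean combinations of stable formulas are stable.
- If $\varphi$ is stable and a global type $q$ is finitely satisfiable in a model $M$, then $\{\bar b:\varphi(\bar x,\bar b)\in q\}$ is defined by a Boolean combination of formulas $\varphi(\bar m,\bar y)$ with $\bar m\in M$.

### 3.1 Shallow classes

**Definition 2.** A *tree model* of height $d$ of a structure consists of a finite colouring of its elements and equivalence relations ${\sim_0}\supseteq\dots\supseteq{\sim_d}$. The relation $\sim_0$ has one class and $\sim_d$ is equality. The truth of an atom must depend only on its predicate, the colours of its arguments, and the relations $\sim_h$ among them.

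A class is *shallow* if its members have tree models of bounded height with a bounded number of colours. A structure is *deep* if its finite substructures do not form a shallow class. □

For graphs, shallow means bounded shrub-depth [9]. By compactness, a structure that is not deep has a tree model.

**Lemma 1.** On a shallow class, every stratified U-Datalog program and every positive first-order induction is bounded.

*Proof.* Atoms can depend on colours and equivalences in only finitely many ways, so we may fix one. View a tree model as a rooted tree whose leaves are the elements, and fix $t$. The type of a leaf is its colour. The type of an inner node records how many children of each type it has, counted up to $t$. Recolour each leaf by the types of all its ancestors.

Tuples with the same colours and equivalences in recoloured models satisfy the same $t$-variable formulas. Indeed, in the $t$-pebble game Duplicator can maintain a type-preserving isomorphism between the ancestors of the pebbled leaves, since a new leaf branches off at a node with fewer than $t$ children in use. The stages of an induction are definable with a fixed number of variables. They are therefore unions of boundedly many such classes of tuples, and the induction is bounded.

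For a program, use induction on strata, and choose $t$ large enough for the formulas defining the lower strata. Embeddings of recoloured models then map consistent derivations to consistent derivations. Coloured trees of bounded height with a fixed number of marked leaves are well-quasi-ordered by embedding, by repeated use of Higman's lemma [11]. Mark the arguments of an atom and, for the second condition of Definition 1, those of an update. The marked trees admitting a suitable derivation have a finite basis. Choose one derivation for each member of the basis, and let $n$ be the largest height. □

### 3.2 Bundles

The obstructions to shallowness consist of many interchangeable copies of one configuration.

**Definition 3.** An *ordered bundle* is a structure with universe $B\cup(E\times\omega)$ in which every increasing partial map of $\omega$, extended by the identity on $B$, induces a partial isomorphism. We call $B$ the *base*, $E$ the *fibre*, and $E^\alpha=E\times\{\alpha\}$ a *sheet*. We write $e^\alpha$ and $S^\alpha$ for the copies of $e\in E$ and $S\subseteq E$.

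It is a *bundle* if every permutation of the sheets is an automorphism. A *chain* is an ordered bundle with finite base and fibre that is not a bundle. □

An ordered bundle with finite base and fibre is described by a finite table, and its sheets can be reindexed by any infinite linear order. By Ramsey's theorem, every infinite sequence of tuples of equal length has a subsequence forming an ordered bundle. Its base consists of the constant entries and any prescribed finite set. Thus, if $\mathcal C$ contains no chain, every ordered bundle in $\mathcal C$ is a bundle and every quantifier-free formula is stable.

**Definition 4.** In a bundle, let $Q$ be the union of the base and the sheets $2,3,\dots$. Disjoint sets $S,T\subseteq E$ are *independent* if
$$\mathrm{atp}(S^0T^0/Q)=\mathrm{atp}(S^0T^1/Q).$$
A *block* is a set of between $2$ and $r$ elements with no partition into two nonempty independent parts. The *components* of $F\subseteq E$ are the connected components of the hypergraph of blocks contained in $F$. □

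Independence is symmetric and passes to subsets. It says that one of the two parts can be moved to an unused sheet without changing atomic types.

**Lemma 2.** A set $K\subseteq F$ is independent of $F\setminus K$ if and only if it is a union of components of $F$.

*Proof.* If the two sets are independent, no block meets both. For the converse, it suffices to treat nonempty $S\subseteq K$ and $T\subseteq F\setminus K$ with $|S\cup T|\le r$. We use induction on this size.

The set $S\cup T$ is not a block, so it splits into independent parts $X,Y$. Starting from $S^0T^0$, separate $X$ from $Y$. Then, by induction, separate $S\cap X$ from $T\cap X$ and $S\cap Y$ from $T\cap Y$. The four pieces now lie in different sheets. The same configuration is reached from $S^0T^1$ using only the independence of $X$ and $Y$. □

A bundle is *full* if the atomic type of any tuple from $Q$ over any finite subset of $B\cup E^0\cup E^1$ is realized in $B$. Dependence is then witnessed by parameters from $B$. Moreover, types of tuples in sheet $0$ over $B$ determine their types over $B$ and all other sheets. Moving infinitely many sheets into the base, while retaining infinitely many, makes a bundle full without changing independence.

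Suppose that $\mathcal C$ contains no chain. Let $M$ be an elementary submodel of a $\mathcal C$-structure, possibly in a larger language, and let $\bar u$ be a possibly infinite tuple. A coheir sequence $\bar u=\bar u^0,\bar u^1,\dots$ over $M$ forms a full bundle with base $M$ and fibre $\bar u\setminus M$. We call it a *coheir bundle*. Later sheets are finitely satisfiable in $M$ over earlier ones. If $\bar u$ lies in a definable set $U$, the bundle remains full with base $M\cap U$.

### 3.3 Knots

We need finite witnesses of connectedness that remain valid when the base changes.

**Definition 5.** A *knot* is a finite tuple $t=(\bar o,\bar w)$ together with a group $G$ permuting the entries of $\bar o$ and fixing those of $\bar w$. These entries are called *outer* and *inner*, respectively. We require that:

1. $\bar o$ is nonempty, no outer entry is fixed by all of $G$, and $G$ preserves $\mathrm{atp}(t)$;
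2. for every nonempty $G$-invariant $K\subsetneq\bar o$, there is $\pi\in G$ such that $\pi|_K$, extended by the identity, does not preserve $\mathrm{atp}(t)$.

The knot is *over* $A$ if $\bar o$ avoids $A$ and $G$ preserves $\mathrm{atp}(t/A)$. It is *placed* in a bundle if it lies in $B\cup E^0$ and is over the union of $B$ and the other sheets. □

By finite satisfiability, a knot over $M$ contained in $M\cup\bar u$ is placed in any coheir bundle of $\bar u$ over $M$.

**Lemma 3.** Let a knot be placed in a bundle, and let $F$ be the set of its entries outside the base. Then $G$ permutes the components of $F$, and those meeting $\bar o$ form one orbit. In particular, a component containing both an outer and an inner entry contains all of $\bar o$.

*Proof.* The group acts on the copy of $F$ in any one sheet, preserving types over the base and the other sheets. Applying it in sheets $0$ and $1$ shows that it preserves independence. Hence it permutes the components.

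Let $K$ be the union of an orbit of components and let $\pi\in G$. By Lemma 2, we can move $K$ to another sheet, apply $\pi$ there, and move it back. Thus $\pi|_K$ preserves $\mathrm{atp}(t)$. By condition 2, $K$ contains all or none of $\bar o$. Finally, a component containing an inner entry is $G$-invariant. □

A knot *ties* two outer entries if they lie in the same component of $F$ whenever an isomorphic copy of the knot is placed in a bundle. There are finitely many isomorphism types of knots of length at most $\lambda$. Hence the statement "some knot of length at most $\lambda$ over $\bar z$ ties $x$ and $y$" is an existential formula, which we denote by $\chi_\lambda(x,y;\bar z)$.

**Lemma 4.** Let $V$ be a finite connected set with $|V|\ge2$ in a full bundle. There is a knot over $B$ with outer entries $V^0V^1V^2$ and at most $r2^{|V|}$ inner entries, all in $B$, that ties every pair in $V^0$.

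*Proof.* For each partition of $V$ into two nonempty parts, choose parameters in $B$ witnessing their dependence. These are the inner entries. Let $G=\mathrm{Sym}(3)$ permute the three copies. A transposition verifies condition 2.

In any placement, Lemma 3 shows that $a^0$ is connected to some $b^j$, for any $a,b\in V$. If $j\ne0$, symmetry connects $a^i$ with $b^{i'}$ whenever $i\ne i'$. Then $a^0,b^1,a^2,b^0$ all lie in one component. □

### 3.4 Strips and crossings

**Definition 6.** A *strip* is a bundle whose fibre is partitioned into a finite or infinite sequence of *layers* $L_0,L_1,\dots$, with distinguished elements $v_i\in L_i$ and blocks $S_1,S_2,\dots$, such that:

1. $v_{i-1},v_i\in S_i\subseteq L_{i-1}\cup L_i$, and the $S_i$ cover the fibre;
2. parameters from the base witness that each $S_i$ is a block;
3. every block lies within two consecutive layers.

For $k\ge r$, the *window* $V_i$ is $S_i\cup\dots\cup S_{i+k+1}$. Windows $V_i,V_j$, with $i<j$, *match* if some bijection between them shifts the layers and the distinguished elements and blocks by $j-i$, and preserves the atomic type of $V_i^0$ over the base and the other sheets. A *$k$-loop* is a strip with finite base and fibre and two matching windows. □

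Layers have at most $2r$ elements. By Lemma 2, sets lying on opposite sides of a layer are independent.

A geodesic in the block hypergraph of a bundle yields a strip. Make the bundle full, restrict its fibre to the blocks along the geodesic, and define layers by distance from the start. By compactness, strips of unbounded length in $\mathcal C$ yield an infinite strip in $\mathcal C$. A strip with matching windows restricts to a $k$-loop.

**Example 2.** Take the fibre $\{e_i:i\in\omega\}$, the base $\{c_i:i\in\omega\}$, and the facts $R(e_i^\alpha,e_{i+1}^\alpha,c_i)$. This is a strip with $v_i=e_{2i}$. No windows match, since they use different elements $c_i$. Loops appear when we take disjoint segments of one sheet and regard their elements $c_i$ as part of the fibre. In general, however, such elements take part in further facts, which may create shortcuts. ◇

**Definition 7.** A *crossing* of order $n$ consists of distinct elements $a_1,\dots,a_n$, distinct elements $b_1,\dots,b_n$, and knots $g_{ij}$ for $i<j$. The knot $g_{ij}$ ties $a_i$ with $b_j$ and is over the union of all $g_{i'j'}$ with $j'<i$. □

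**Lemma 5.** Suppose that $\mathcal C$ contains no chain, and that one of the following holds:

(a) $\mathcal C$ contains crossings of every order whose knots have bounded length;

(b) some existential formula, possibly using additional unary predicates, is unstable on expansions of $\mathcal C$-structures.

Then $\mathcal C$ contains an infinite strip, and a $k$-loop for every $k\ge r$.

*Proof.* In case (b), take $\bar a_i,\bar b_j$ witnessing instability. For $i<j$, let $g_{ij}$ list $\bar a_i$, $\bar b_j$ and the existential witnesses. In both cases, Ramsey's theorem and compactness give such tuples for all $i<j$ in $\mathbb Q$, with the type of every finite family depending only on the order of its indices.

Regard a finite set $D$ of index pairs as an acyclic directed graph. We claim that $\mathrm{atp}(g_e:e\in D)$ depends only on this graph. It suffices to exchange two consecutive indices $s,t$ not joined in $D$. For $z$ in a small interval containing both, let $h_z$ list the tuples involving $s$, with $s$ replaced by $z$, followed by those involving $t$, with $t$ replaced by $z$. The $h_z$ form an ordered bundle over the remaining tuples, and hence a bundle. Exchanging $h_s$ and $h_t$ proves the claim.

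Consider the bundle formed by the tuples along an infinite matching. In case (a), the knot is placed in it, so $a_i$ and $b_j$ are connected. In case (b), some component meets both $\bar a_i$ and $\bar b_j$. Otherwise we could replace the components of $g_{01}$ meeting $\bar a_0$ by those of $g_{23}$. This preserves atomic types and unary predicates, so the formula would hold of $\bar a_2,\bar b_1$. In either case, a nonconstant entry depending only on $i$ is connected to one depending only on $j$.

Now take infinitely many disjoint infinite paths with alternating orientation. By the claim, their tuples form a bundle with one sheet for each path, whose base consists of the constant entries. Tuples on disjoint edges share only constant entries, and vertex-disjoint sets of edges give independent subsets of the fibre. Thus every block lies within $r$ consecutive tuples.

The block hypergraph is therefore locally finite, and by the preceding paragraph it has an infinite component. It contains a geodesic ray, which gives an infinite strip. Each window lies within boundedly many consecutive tuples. Shifting by two tuples preserves atomic types over the base and the other sheets, so two windows match. □

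### 3.5 The characterization

**Theorem 1.** For a hereditary class $\mathcal C$, the following are equivalent.

1. $\mathcal C$ is shallow.
2. Every stratified U-Datalog program is bounded on $\mathcal C$.
3. Every query of least fixed-point logic is first-order definable on $\mathcal C$.
4. Every query of stratified Datalog is first-order definable on $\mathcal C$.
5. $\mathcal C$ contains neither a chain nor an infinite strip. □

Queries may have free variables. By Lemma 1, condition 1 implies conditions 2 and 3, and each of these implies condition 4. The next lemma shows that 4 implies 5. We use first-order conditions freely in rule bodies, since lower strata can define them.

**Lemma 6.** If $\mathcal C$ contains a chain or an infinite strip, some stratified Datalog query is not first-order definable on $\mathcal C$.

*Proof.* **Chains.** Index the sheets by $\mathbb Q$. Some atom changes its value when two consecutive occupied sheets are exchanged. Thus there are an atomic formula $\varphi(\bar x,\bar y,\bar p)$, fibre tuples $\xi,\eta$, and an interval $I$ avoiding the sheets of $\bar p$, such that $\varphi(\xi^u,\eta^s,\bar p)$ has different values for $u<s$ and $u>s$ in $I$. Choose these data with $\ell=|\bar x|$ minimal. Let $\Xi$ be the nonempty set of all $\xi$ with this property.

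Suppose that $\bar a$ avoids the sheets $s<t$ in $I$. Then $\varphi(\bar a,\eta^s,\bar p)$ and $\varphi(\bar a,\eta^t,\bar p)$ differ exactly when $\bar a=\xi^u$ with $\xi\in\Xi$ and $s<u<t$. Indeed, the value can change only on passing a sheet occupied by $\bar a$. By minimality, that sheet contains all of $\bar a$, since other entries could be made parameters.

Retain the base, the sheets of $\bar p$, and $n$ sheets in $I$, numbered $1,\dots,n$. For $\ell+1<t\le n-\ell$, let $J_t$ consist of the $\bar a$ on which the two values differ for every pair of sheets $(1+i,t+i)$, $0\le i\le\ell$. Each $\bar a$ avoids one of these pairs. Hence $|J_t|=|\Xi|t+\mathrm{const}$, and $J_t\triangle J_{t+1}$ has bounded size. Also, $J_t=J(\bar z_t)$ for a fixed formula $J$ and suitable parameters $\bar z_t$.

Introduce a predicate $q_\rho(\bar z)$ for each residue $\rho$ modulo $|\Xi|+1$. Initial rules derive the residue of $|J(\bar z)|$ when this size is below a fixed bound. Recursive rules pass from $\bar z$ to $\bar z'$, adjusting the residue, when $J(\bar z)\triangle J(\bar z')$ has size below that bound. These rules are sound for all parameters, and for a large enough bound they reach every $\bar z_t$. They therefore distinguish $\bar z_t$ from $\bar z_{t+1}$. A fixed first-order formula cannot do so when $t$ and $n-t$ are large, by the Ehrenfeucht–Fraïssé game on linear orders.

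**Strips.** Let $\bar u,\bar u'$ have equal length less than $r$, and let $\bar z$ have length at most $16r$. Let $\mathcal H$ be the family of sets of at most $r$ elements, disjoint from $\bar z$, over which $\bar u$ and $\bar u'$ have different atomic types. Consider the following closure rule: from $\bar u,\bar u',\bar z$, derive every element of an inclusion-minimal hitting set of $\mathcal H$ of size at most $16r$. The condition is first-order, and one application derives at most $h=16r\cdot r^{16r}$ elements.

Retain the blocks $S_1,\dots,S_n$, their witnesses in the base, and more than $h+2$ sheets. Take the closure of $\{v_0^0,v_0^1\}$. It never enters a third sheet, since permuting the remaining sheets would give more than $h$ results of one application. It is also invariant under exchanging sheets $0$ and $1$.

Let $K$ be the set of $e$ with $e^0$ in the closure. Suppose that $S_i$ meets $K$ without being contained in it. Put $\bar u=(S_i\cap K)^0$ and $\bar u'=(S_i\cap K)^1$. Let $\bar z$ list the copies, in sheets $0$ and $1$, of the elements of $K$ in $L_{i-2}\cup\dots\cup L_{i+1}$. Then $\mathcal H$ is nonempty, because $S_i$ is a block. By Lemma 2, the remaining elements of these four layers in these two sheets form a hitting set. One of them is therefore derived, a contradiction.

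The closure thus contains $v_n^0$ but not $v_n^2$. For large $n$, however, a fixed first-order formula cannot distinguish $(v_0^0,v_0^1,v_n^0)$ from $(v_0^0,v_0^1,v_n^2)$. Duplicator keeps an interval of unpebbled layers, plays the identity on the base and below the interval, and exchanges sheets $0$ and $2$ above it. Each round leaves about half of the interval. □

For the remaining implication we construct first-order certificates of shallowness. A set $K$ is *separated* by a tuple $\bar p$ if, for $\bar a$ in $K$ and $\bar b$ outside $K$, the type $\mathrm{atp}(\bar a\bar b)$ depends only on $\mathrm{atp}(\bar a/\bar p)$ and $\mathrm{atp}(\bar b/\bar p)$. This is first-order, since tuples of total length at most $r$ suffice. It persists when $\bar p$ is enlarged.

Effectively enumerate the formulas $\theta_i(x,y,\bar z)$, starting with a false one. A set $X$ is *$(0,n)$-decomposable* if $|X|\le1$. It is *$(h+1,n)$-decomposable* if there are $i\le n$ and $\bar p$ such that:

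- $\theta_i(x,y,\bar p)$ is an equivalence relation on some set $Y$, and each of its classes $K$ is separated by $\bar p$;
- $X\setminus Y$ and all the sets $X\cap K$ are $(h,n)$-decomposable.

This property passes to subsets and is monotone in $h$ and $n$. Let $\delta_n$ be the first-order sentence saying that the universe is $(n,n)$-decomposable.

**Lemma 7.** The finite models of $\delta_n$ form a shallow class.

*Proof.* The decomposition is a tree of height $n$. Colour each element by its atomic type over all parameters chosen along its branch. Record also, at every level, the formula used and whether the element lies in a class $K$. If it does, record the finite table describing the separation of $K$, and which of the parameters chosen so far lie in $K$.

We claim that colours and positions in the tree determine the atomic type of a tuple in a node $X$ over the parameters chosen above $X$. This holds at leaves. At an inner node, induction gives the types of the parts lying in the children. Start with the part in $X\setminus Y$, and add the other parts one at a time using the separation tables. □

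**Lemma 8.** Suppose that condition 5 holds. There is $\lambda$ with the following property. Let $\mathfrak M$ be a monster model that is a $\mathcal C$-structure, and let $M\prec\mathfrak M$ be small. For $a\notin M$, let $K(a)$ consist of $a$ and the elements tied with it by a knot over $M$ of length at most $\lambda$. Then the sets $K(a)$ partition $\mathfrak M\setminus M$. Each is definable over $M\cup\{a\}$ and separated by a tuple from $M$.

*Proof.* There is no infinite strip, so the components of bundles in $\mathcal C$ have uniformly bounded diameter. By Lemma 4 and saturation, we can choose $\lambda$ so that $K=K(a)$ is exactly the component of $a$ in a coheir bundle of $\mathfrak M$ over $M$. The set $K\setminus\{a\}$ is defined by the conjunction of all $\chi_\lambda(a,y;\bar m)$ with $\bar m\in M$.

*One of these formulas has no solution in $M$.* Otherwise we build a crossing in $M$. Suppose that $a$ satisfies $\chi_\lambda(x,a_i;\bar m_i)$ for all $i<j$. Since $a\notin M$, there is a new $b_j\in M$ satisfying these formulas, with witnessing knots $g_{ij}$ in $M$. Let $\bar m_j$ list everything chosen so far, and choose $a_j\in M$ satisfying $\chi_\lambda(a,a_j;\bar m_j)$. Continuing in this way contradicts Lemma 5. Hence there is a definable set $Y\supseteq M$ disjoint from $K$.

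*The set $K$ is separated.* Let $\bar a$ lie in $K$ and $\bar b$ outside $K$. By Lemma 2,
$$\mathrm{atp}(\bar a\bar b)=\mathrm{atp}(\bar a^0\bar b^1)=\mathrm{atp}(\bar a^1\bar b^0),$$
where entries in $M$ stay fixed. By the first equality and finite satisfiability, $\mathrm{atp}(\bar a/M)$ determines $\mathrm{atp}(\bar a/\mathfrak M\setminus K)$.

It follows that tuples from $K$ of length less than $r$ have only finitely many atomic types over $M$. Otherwise compactness would give more than $2^{|M|}$ tuples in $K$ that are pairwise distinguished by parameters from $Y$. By the second equality and stability, the behaviour of each of these types towards $\bar b$ has a quantifier-free definition over $M$. Choose $\bar p\in M$ that distinguishes the types and contains the parameters of their definitions. Then $\bar p$ separates $K$.

*The set $K$ is definable.* Suppose that every $\chi_\lambda(a,y;\bar m)$ has a solution outside $K$. In an elementary extension $(\mathfrak M',K')$ of $(\mathfrak M,K)$, some $b\notin K'$ is then tied with $a$ by a knot over $M$. The set $K'$ avoids $M$ and is separated by $\bar p$.

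In a coheir bundle of $\mathfrak M'$ over $M$, it follows that $K'$ is independent of its complement. Indeed, a difference between $\bar a^0\bar b^0$ and $\bar a^0\bar b^1$ over $\bar m\in M$ would persist on replacing $\bar b^1$ by a suitable tuple from $M$ with the same atomic type over $\bar p\bar m$. This contradicts separation. Thus $a$ and $b$ lie in different components, although the knot is placed in this bundle, a contradiction. □

*Completion of the proof of Theorem 1.* Assume condition 5. Finite structures satisfy some $\delta_n$, by removing one element at a time. Let $\mathfrak M$ be an infinite monster model that is a $\mathcal C$-structure. Call a set decomposable if it is $(n,n)$-decomposable for some $n$.

Let $X$ be definable over $M$, and suppose that $X\cap K(a)$ is decomposable for every $a\notin M$. For $a\in M$, put $K(a)=\{a\}$. A formula $\kappa(x,a)$ defining $K(a)$ works for all realizations of $\mathrm{tp}(a/M)$. By compactness, some formula $\psi$ in this type has the following property. For $a'$ satisfying $\psi$, the sets $\kappa(\mathfrak M,a')$ contain $a'$, are pairwise equal or disjoint, are separated by one tuple, and meet $X$ in $(n,n)$-decomposable sets for one $n$. Finitely many such formulas $\psi$ cover $\mathfrak M$. Removing their families of sets in succession shows that $X$ is decomposable.

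Suppose now that $X_1=\mathfrak M$ is not decomposable, and take any small model $M_1$. Given a nondecomposable $X_j$ definable over $M_j$, choose a component $K_j$ over $M_j$ such that $X_{j+1}=X_j\cap K_j$ is not decomposable. Choose $a_j\in X_{j+1}$. For $i<j$, both $a_i$ and $a_j$ lie in $K_i$, so they are tied by a knot $g_{ij}$ over $M_i$ of length at most $\lambda$. Let $M_{j+1}$ contain $M_j$, $a_j$ and these knots. This gives crossings of every order, contradicting Lemma 5.

Thus every $\mathcal C$-structure satisfies some $\delta_n$. By compactness, **one sentence $\delta_n$ holds in all $\mathcal C$-structures**. Lemma 7 now gives condition 1. □

## 4 Deciding finite unfolding

An infinite strip need not have a finite description. We show that it can always be traded for an obstruction that does.

**Theorem 2.** If a hereditary class is not shallow, then it contains a chain, or it contains a $k$-loop for every $k\ge r$. □

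Until the end of Section 4.2, fix $k\ge r$ and assume that $\mathcal C$ contains neither a chain nor a $k$-loop. Both alternatives of Lemma 5 then fail. We must show that $\mathcal C$ is shallow.

The plan is as follows. A strip without matching windows gives a deep set in which every element can be tied to a fresh one, using boundedly many inner entries. Iterating these ties produces a new path. Its inner entries can in turn be tied to fresh elements, with one inner entry fewer, and its outer entries can be discarded by iteration. After finitely many rounds no inner entries remain, and one more round is impossible.

### 4.1 Supported sets

We work in monster models of complete theories in languages containing $\sigma$, whose $\sigma$-reducts are $\mathcal C$-structures. *Definable* means without parameters unless these are mentioned, and *model* means small elementary submodel. To *enrich* is to expand a model by new relations and pass to a monster model of the expansion.

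**Definition 8.** A definable set $U$ *$(s,\lambda)$-supports* a definable subset $U'$ if the following holds. For every model $N$, every $y\in U'\setminus N$ and every small set $A$, some knot over $N$ ties $y$ with an element outside $A$, and:

1. it has length at most $\lambda$ and all its entries lie in $U$;
2. it has at most $s$ inner entries, all in $N$;
3. all elements in the orbit of $y$ have the same complete $\sigma$-type over $N$. □

Support persists under enrichment. We study the following statement.

> $(\star_s)$ There is $\lambda$ such that every deep definable set, in every theory as above, $(s,\lambda)$-supports a deep definable subset after enrichment.

We first give a criterion for deepness.

**Lemma 9.** Let $x_0,x_1,\dots$ be distinct, and let $t_j$ be knots of bounded length tying $x_j$ with $x_{j+1}$. Suppose that, for each $i$, all but finitely many $t_j$ are over $t_i$. Then the union of the knots is deep.

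*Proof.* Suppose that it has a tree model. Let $h$ be largest such that $x_j\sim_h x_{j+1}$ for almost all $j$. For infinitely many $j$, both elements lie in one fixed $\sim_h$-class but $x_j\not\sim_{h+1}x_{j+1}$. Among these, choose a subsequence of isomorphic knots, each over all preceding ones, that is indiscernible for the colours and equivalence relations. It forms a bundle in which the knot is placed.

Call two positions of the fibre *near* if they share a class of some $\sim_m$ that varies with the sheet. Since the classes are nested, nearness is an equivalence relation. Moving a nearness class to another sheet preserves all colours and equivalences, so that class is a union of components. The two tied positions are not near, a contradiction. □

Consider a sequence of knots $t_i=(\bar o_i,\bar w_i)$, $i\in\omega$, in a definable set $U$.

- It is *renewable* if, for every $i$ and every finite $A$, some $\bar o$ in $U$ has the atomic type of $\bar o_i$ over $\bar w_0\dots\bar w_i$ and makes $(\bar o,\bar w_i)$ a knot over $A$.
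- It is *economical* if no tuple drawn from earlier inner entries and a proper subset of the new entries of $\bar w_i$ has the atomic type of $\bar w_i$ over $\bar o_i$.

A renewable sequence can be made economical while remaining renewable. Replace each $\bar w_i$ in turn by a tuple from $\bar w_0\dots\bar w_i$ with the same atomic type over $\bar o_i$ and as few new entries as possible.

The next lemma is the step that saves an inner entry.

**Lemma 10.** Let a renewable, economical sequence in $U$ consist of knots of length at most $\lambda$ with at most $s$ inner entries. Enrich so that the sequence and its ordered index set are definable. Then $U$ $(s-1,3\lambda)$-supports the definable set $W$ of all inner entries.

*Proof.* Economy, and renewability for each fixed size of $A$, are first-order. They therefore hold at all indices of the monster model.

Let $y\in W\setminus N$, and let $i$ be the least index with $y\in\bar w_i$. Then $i\notin N$. Let $Z\subseteq N$ consist of the inner entries at indices $i'\in N$ with $i'<i$. The least solution of any formula over $N$ satisfied by $i$ is such an index. Hence $\mathrm{tp}(\bar w_i/N)$ is finitely satisfiable in $Z$.

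By renewability and saturation, choose $\bar o$ in $U$ with the atomic type of $\bar o_i$ over $\bar w_0\dots\bar w_i$, so that $(\bar o,\bar w_i)$ is a knot over $N\cup A$. Let $G$ be its group. Among the tuples $\bar w$ from $Z\cup\bar w_i$ with the atomic type of $\bar w_i$ over $\bar o$, choose one whose set $P$ of entries outside $N$ is smallest. Economy gives $y\in P$.

Put $\bar u=\bar oP$. Its type over $N$ is finitely satisfiable in $N$ with the coordinates of $P$ taken in $Z$. Choose a global coheir with the same property, and let $\bar u=\bar u^0,\bar u^1,\bar u^2$ begin a corresponding coheir sequence. Take these as outer entries and $\bar w\cap N$ as inner entries. There are at most $s-1$ of the latter.

Let the new group be generated by $\mathrm{Sym}(3)$, permuting the copies, and by $G$, acting on $\bar o^0$. It preserves atomic types over $N$. For $\mathrm{Sym}(3)$ this holds because there is no chain, and for $G$ it follows from finite satisfiability.

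We check condition 2 of Definition 5. A proper nonempty invariant set $K$ consists of three copies of some $K_0\subseteq\bar u$.

- If $K_0$ contains some but not all of $\bar o$, use the corresponding condition for $(\bar o,\bar w)$.
- Otherwise we may assume $K_0\subseteq P$, because $\pi|_K$ preserves the type exactly when the restriction of $\pi$ to the complement does. Suppose that exchanging $K_0^0$ and $K_0^1$ preserves the type. Then $K_0$ can be replaced in $\bar w$ by $K_0^1$. By finite satisfiability it can be replaced by elements of $Z$, contradicting the choice of $P$.

We have obtained a knot. Let $x\in\bar o$. In any placement, Lemma 3 connects $y^0$ with $(\pi x)^j$ for some $\pi\in G$ and some $j$. The action of $G$ on copy $j$ fixes $y^0$, so $y^0$ is connected with $x^j$. The last argument in the proof of Lemma 4 then connects $y^0$ with $x^0$. Thus the knot ties $y$ with $x\notin A$. The orbit of $y$ is $\{y^0,y^1,y^2\}$, as required. □

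### 4.2 Existence of loops

**Lemma 11.** The statement $(\star_s)$ holds for some $s$.

*Proof.* Let $U$ be deep. By Theorem 1, applied to its finite substructures, and by saturation, $U$ contains a countable full infinite strip $\mathfrak B$ with base $B$. No two windows match. By fullness, only boundedly many windows, suitably enumerated, can have the same atomic type over $B$.

For each window $V_i$, take the knot $t_i$ of Lemma 4. Its length is bounded in terms of $r$ and $k$, and it ties $v_{i-1}^0$ with $v_i^0$. The sequence is renewable: infinitely many copies of $V_i$ form a bundle over any given finite set, and we may use three of them. Make the sequence economical. Its inner entries remain in $B$.

Knots on sufficiently distant windows are over one another, so their union is deep by Lemma 9. Enrich by the strip and the knots. By Lemma 10, $U$ supports the inner entries. It remains to treat an outer entry $y\in V_i^\alpha\setminus N$, where $\alpha\in\{0,1,2\}$. Note that $i\notin N$.

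Choose two further sheets $\beta,\gamma$ whose copies of $V_i$ avoid $N\cup A$. Put $\bar o=V_i^\alpha V_i^\beta V_i^\gamma$, and let $q$ be a global coheir of $\mathrm{tp}(\bar o/N)$. By stability, the atomic part of $q$ is definable over $N$.

We claim that $V_i^\alpha$ disagrees with the corresponding coordinates of $q$ on some atomic formula with parameters $\bar m\in B$. Otherwise the set of indices $i'$ for which $V_{i'}^\alpha$ agrees with them over $B$ would be definable over $N$ and contain $i$. It would then be infinite, contradicting the bound in the first paragraph.

The tuple $(\bar o,\bar w_i\bar m)$ is a knot over $N\cap\mathfrak B$. Indeed, the layers meeting $N$ are infinitely far from layer $i$. Extend $q$ to a coheir of the whole tuple, and form the coheir bundle with base $N\cap\mathfrak B$. The knot is placed in this bundle. By the choice of $\bar m$, its outer entries are not independent of its inner entries outside $N$. Lemmas 2 and 3 put all of $\bar o$ in one component.

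This component has size bounded in terms of $r$ and $k$. Lemma 4 gives a knot of bounded length tying $y$ with an element of $V_i^\beta$. Its inner entries lie in $N\cap U$. Its outer entries are three terms of a coheir sequence over $N$, so it is over $N$ and satisfies the orbit condition. □

**Lemma 12.** Suppose that $(\star_s)$ holds with bound $\lambda$. There is $\lambda'$ such that every deep definable set $U$ has, after enrichment, a deep definable subset $\Gamma\cup W$ with the following properties.

1. $U$ $(s-1,3\lambda)$-supports $W$.
2. For every model $N$ and every $y\in\Gamma\setminus N$, there is $v\notin N$ such that:
   - (a) a knot over $N$ of length at most $\lambda'$ ties $y$ with $v$;
   - (b) every existential formula over $N\cup\{v\}$ satisfied by $y$ has infinitely many solutions. The formula may use $\sigma$ and predicates for unary sets definable before the enrichment.

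*Proof.* **Constructing a path.** For any $n$, repeated use of $(\star_s)$ gives deep sets $U=U_0\supseteq\dots\supseteq U_n$, each supporting the next. Choose a model $M_0$, an element $x_0\in U_n\setminus M_0$, and a model $M_1\supseteq M_0\cup\{x_0\}$. For $j<n$, apply support to $x_j$ and $M_j$. This gives a knot $t_j$ over $M_j$ tying $x_j$ with some $x_{j+1}\in U_{n-j-1}\setminus M_{j+1}$. Let $M_{j+2}$ contain $M_{j+1}$ and $t_j$.

By compactness, we obtain in the original theory an infinite chain of models $M_j$, elements $x_j\in M_{j+1}\setminus M_j$, and knots $t_j\subseteq U\cap M_{j+2}$. Each $t_j$ is over $M_j$, ties $x_j$ with $x_{j+1}$, and satisfies conditions 1–3 of Definition 8 for $x_j$ and $M_j$.

This sequence is renewable. All inner entries up to index $j$ lie in $M_j$. For every finite $A\subseteq M_j$, the tuple $\bar o_j$ witnesses renewability. By elementarity a witness exists in $M_j$, and hence, again by elementarity, one exists for every finite $A$. Make the sequence economical. The inner entries of $t_j$ remain in $M_j$, so the preceding properties are retained. Lemma 9 shows that the union of the knots is deep.

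**Tying outer entries to earlier elements.** Let $j\ge1$, and let $y$ be an outer entry of $t_j$. Every $x'$ in the orbit of $x_j$ has the same $\sigma$-type over $M_j$ as $x_j$. Each such $x'$ is therefore tied with $x_{j-1}$ by a knot over $M_{j-1}$ of length at most $\lambda$.

Form a coheir bundle over $M_{j-1}$ of these knots together with $t_j$. All of them are placed in it. Lemma 3 connects $y$ with some $x'$, and hence with $x_{j-1}$, in a fibre of size at most $\lambda+\lambda^2$. By Lemma 4, there is $\lambda'$, depending only on $\lambda$ and $r$, such that
$$\chi_{\lambda'}(y,x_{j-1};\bar a)\quad\text{holds for all }\bar a\in M_{j-1}. \tag{1}$$

Enrich by the sequences $(M_j)$, $(x_j)$ and $(t_j)$. Let $\Gamma$ and $W$ be the sets of outer and inner entries. Property 1 follows from Lemma 10.

**Property 2.** Let $y\notin N$ be an outer entry of $t_j$. Then $j\notin N$, so $v=x_{j-1}\notin N$. Let $\theta$ be a Boolean combination of existential formulas of the kind allowed in (b). We claim that, for $\bar c\in M_{j+2}$ and $\bar a\in N$,
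$$\theta(\bar c,\bar a)\ \Longrightarrow\ \theta(\bar c,\bar a')\text{ for some }\bar a'\in M_{j-1}. \tag{2}$$

For fixed $\bar a$, the set of indices at which (2) fails for some $\bar c$ is definable over $N$. If it contains $j$, it is infinite. Choose arbitrarily many such indices $j_1<j_2<\dots$, at least three apart, with counterexamples $\bar c_1,\bar c_2,\dots$. By elementarity, there is $\bar a_n\in M_{j_n-1}$ satisfying $\theta(\bar c_m,\bar a_n)$ for all $m<n$. For $m\ge n$ this formula is false, since $\bar c_m$ is a counterexample. Thus $\theta$ is unstable, contradicting Lemma 5. This proves (2).

Apply (2) to $\neg\chi_{\lambda'}$. Together with (1), it gives $\chi_{\lambda'}(y,v;\bar a)$ for all $\bar a\in N$. Saturation yields (a).

For (b), suppose that $y$ satisfies an existential formula $\psi(y,v,\bar a)$ with at most $n$ solutions. This whole assertion is a Boolean combination of existential formulas. By (2), it also holds with some $\bar a'\in M_{j-1}$ in place of $\bar a$. Since $v\in M_j$, the element $y$ is algebraic over $M_j$ and so belongs to $M_j$. This is impossible, because $t_j$ is over $M_j$. □

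**Lemma 13.** For $s\ge0$, the statement $(\star_s)$ implies $(\star_{s-1})$.

*Proof.* Take $\lambda,\lambda'$ as in Lemma 12. By Lemma 5, there is $n$ such that no crossing of order $n$ has all its knots of length at most $\lambda'$. Apply Lemma 12 repeatedly to obtain deep sets
$$U=U_0\supseteq U_1\supseteq\dots\supseteq U_n,\qquad U_l=\Gamma_l\cup W_l.$$
Its conclusions persist under the later enrichments. Each $W_l$ is $(s-1,3\lambda)$-supported by $U$. It therefore suffices to show that no element outside a model lies in all the $\Gamma_l$. Then $U$ supports $U_n$.

Suppose that $y_1\notin N_1$ lies in all of them. Inductively, let
$$y_j\in(\Gamma_1\cap\dots\cap\Gamma_{n+1-j})\setminus N_j,$$
and suppose that $y_j$ is tied with $v_i$ by a knot $g_{ij}$ over $N_i$ of length at most $\lambda'$, for each $i<j$. Apply property 2 at level $n+1-j$ to obtain $v_j\notin N_j$. Let $N_{j+1}$ contain $N_j$, $v_j$, $y_j$ and the knots $g_{ij}$.

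If $j<n$, then (b) and saturation give
$$y_{j+1}\in(\Gamma_1\cap\dots\cap\Gamma_{n-j})\setminus N_{j+1}$$
satisfying every existential $\sigma$-formula over $N_j\cup\{v_j\}$ that $y_j$ satisfies. These include $\chi_{\lambda'}(y,v_i;\bar a)$ for all $i\le j$ and $\bar a\in N_i$. Saturation therefore supplies the next knots $g_{i,j+1}$.

The $v_i$ are distinct, and so are the $y_j$. Moreover, $g_{i'j'}\subseteq N_i$ whenever $j'<i$. We have built a crossing of order $n$, a contradiction. □

*Proof of Theorem 2.* Lemmas 11 and 13 give $(\star_{-1})$. No knot has at most $-1$ inner entries, whereas every deep definable set has elements outside any given model. Hence no $\mathcal C$-structure is deep. If $\mathcal C$ were not shallow, it would contain an infinite strip by Theorem 1, and that strip would be deep by the same theorem. Thus $\mathcal C$ is shallow. □

### 4.3 The algorithm

A loop is a finite object, so it does not by itself prevent shallowness. However, a universal sentence with few variables cannot prevent it from being repeated.

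**Lemma 14.** Let $\Phi$ be a prenex universal sentence with at most $k$ variables, where $k\ge r$. If a $k$-loop satisfies $\Phi$, then so does some infinite strip.

*Proof.* Let $V_i$ match $V_j$, and put $p=j-i$. These windows contain the layers $L_i,\dots,L_{i+k}$ and $L_j,\dots,L_{j+k}$, respectively. Keep the base. For every $m\in\omega$, let the new layer $L'_m$ be a copy of $L_{i+(m\bmod p)}$.

Identify any run of at most $k$ new layers starting at $m$ with the old run starting at $i+(m\bmod p)$. Here the matching is used, repeatedly if necessary, to identify $L_u$ with $L_{u-p}$ for $u\ge j$.

Let $X$ be a set of at most $k$ elements of the new universe. Divide its nonbase elements into *clusters*, each occupying a maximal run of consecutive occupied layers in one sheet. Map each cluster to a separate old sheet using the above identification, fix the base, and pull back the facts on $X$.

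These definitions agree on subsets. Deleting elements can split a cluster at an unoccupied layer. By Lemma 2, the resulting parts can be moved to separate sheets. A part that now starts at an old layer of index at least $j$ lies within $V_j$, and the matching moves it back by $p$. Neither operation changes atomic types.

We obtain a bundle in which every set of at most $k$ elements embeds into the loop. It therefore satisfies $\Phi$. Sets with several clusters split into independent parts by construction, and a single cluster splits whenever its old image does. Hence every block lies within two consecutive layers. The copies of $S_{i+1},\dots,S_j$ remain blocks, since their witnesses lie in the base. Restricting the fibre to their union gives an infinite strip. □

**Theorem 3.** There is an algorithm that, given a finite relational schema and a universal sentence $\Phi$, decides whether every constant-free stratified U-Datalog program is bounded on the finite models of $\Phi$. Equivalently, it decides whether these models form a shallow class.

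*Proof.* Let $\mathcal C$ be the class of finite models of $\Phi$. The $\mathcal C$-structures are exactly the models of $\Phi$. Choose $k\ge r$ at least the number of variables in a prenex form of $\Phi$, and run two searches in parallel.

1. Search for $n$ and a first-order proof of $\Phi\to\delta_n$. On success, answer yes.
2. Search for a chain or a $k$-loop satisfying $\Phi$. On success, answer no.

The second search is effective. The candidates are given by finite tables, the conditions of Definitions 3 and 6 involve boundedly many sheets, and $\Phi$ can be checked on $k$ sheets.

A positive answer is correct by Lemma 7 and Theorem 1. A negative answer is correct by Lemma 14 and Theorem 1. If $\mathcal C$ is shallow, the proof of Theorem 1 shows that $\Phi$ implies some $\delta_n$, so the first search succeeds by the completeness theorem. Otherwise the second search succeeds by Theorem 2. □

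**Corollary 1.** It is decidable whether the graphs avoiding a given finite set of induced subgraphs have bounded shrub-depth. It is also decidable whether every least fixed-point query is first-order definable on the finite models of a given universal relational sentence. □

## 5 Concluding remarks

We have shown that the universal integrity constraints under which all stratified U-Datalog programs have finite unfoldings can be recognized algorithmically. Both answers have finite certificates: a proof that every admissible database decomposes to bounded height, or a chain or loop satisfying the constraints.

The result does not extend to arbitrary first-order constraints. Given a sentence, relativize it to a new nonempty unary predicate and add an unconstrained binary predicate. The resulting class is shallow exactly when the sentence has no finite model, which is undecidable [21]. Likewise, the result concerns all programs at once, as boundedness of an individual program is undecidable [6].

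Our use of compactness gives no explicit bound on the size of the certificates, and the complexity of the problem remains open. It would also be interesting to know whether the method extends to constraints with restricted existential quantification, such as inclusion dependencies, or to the coarser notion of first-order rewritability for fragments of Datalog with negation [12].
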